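# CANCELLATION AND CATALYSIS OF CONSTRAINT TERMS IN LAGRANGIAN SET OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding a fixed set $E$ to a set-valued constraint adds the constant term $T(E)$ to the Lagrangian. Under the set criterion such a constant can remove minimizers. We determine what this requires, for compact-valued problems with objective space $\mathbb R^m$, $m\ge2$, ordered by any closed convex pointed cone with nonempty interior. The term cancels for every objective if and only if it has a strong minimum. For surjective $T$, any $n$ points that do not solve the convexified problem are removed by a term at most $n(m-1)$ times as far from having a strong minimum as the worst value of the Lagrangian. This constant is exact for every cone. For surjective $T$ and values of radius at most one, we also find the sharp worst-case order of the number of points needed in $E$.

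**Mathematics Subject Classification.** 49J53, 90C46, 90C26, 52A27.

**Keywords.** Set optimization, approximate solutions, Lagrangian map, cancellation law, strong minimum.

## 1. Introduction

A basic property of Lagrangian methods is that, for a fixed multiplier, the minimizers of the Lagrangian do not depend on the right-hand side of the constraint. Changing the right-hand side only adds a constant. Everett's method [7] rests on this fact.

Let $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$ be set-valued maps, where $Y$ and $Z$ are ordered by cones $K$ and $C$. We study the problem

$$\text{(P)}\qquad \text{WMin } F(x)\quad\text{subject to}\quad G(x)\cap(-C)\neq\emptyset$$

under Kuroiwa's set criterion [14], which compares whole values of $F$. Hernández and Rodríguez-Marín [11] developed duality for (P) with the Lagrangian $L(x,T)=F(x)+T(G(x))$ and affine maps $T$. Lalitha and Dhingra [15] dispensed with the constant vector in $T$. They proved an approximate multiplier rule with linear $T$ for nearly convexlike problems satisfying a constraint qualification, provided that the optimal value has a strong minimum. Other kinds of multipliers are studied in [9, 10].

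For a set-valued constraint it is natural to change the right-hand side by a set, replacing $G(x)$ by $G(x)+E$. The Lagrangian then acquires the constant *set* $T(E)$. We ask whether this can remove a minimizer and, if so, how large $E$ must be and how many points it must have.

Rådström's law [17], and its conic versions in [6], allow a common summand to be cancelled when the sets compared are convex. For nonconvex sets a common summand can create an order relation. We call it a catalyst, borrowing the word from [13]. Schneider [19] showed that $A+m\operatorname{co}A$ is convex for every compact $A\subseteq\mathbb R^m$. Later work is surveyed in [8], and Meyer [16] uses exposed faces to study convexification by multiples of a given convex set. Catalysts also occur as invariant sets in error diffusion [2], in the online chairman assignment problem [5], which concerns the standard simplex, and in balancing games [3], which concern two-point sets.

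Our aim is to prove sharp bounds in which the catalyst has arbitrary shape and the ordering cone is arbitrary. Let $Y=\mathbb R^m$, let all values be compact and let $T$ be surjective. We obtain the following worst-case requirements, which to our knowledge are new.

1. Removing $n$ points that do not solve the convexified problem requires relative size exactly $n(m-1)$ (Theorem 4.1). Size is measured by the distance from having a strong minimum.
2. Suppose that the values have radius at most one. Removing a point whose value has at most $r$ minimal points, and which fails the convexified problem by a small margin $\eta$, requires on the order of $\eta^{-\min\{r,m-1\}}$ points in $E$ (Theorem 5.1). A strong minimum is the case $r=1$.
3. Under the same normalization, convexifying within $\eta$ a whole problem with $n\geq 2(m-1)$ alternatives requires on the order of $(\min\{n,1/\eta\}/\eta)^{m-1}$ points (Theorem 6.1).

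Section 2 collects notation and elementary lemmas. Section 3 identifies the terms that always cancel. Sections 4, 5 and 6 prove the three results above.

## 2. Preliminaries

Throughout, $Y=\mathbb R^m$ with $m\ge2$, $d:=m-1$, and $U$ is the closed Euclidean unit ball. The cone $K$ is closed, convex and pointed, and $e\in\operatorname{int}K$ is fixed. All sets are nonempty. We write

$$A\le^l B\iff B\subseteq A+K,\qquad A<^lB\iff B\subseteq A+\operatorname{int}K.$$

The base $S:=\{\varphi\in K^+:\varphi(e)=1\}$ of the dual cone is compact, convex and $d$-dimensional. Its relative interior $\operatorname{ri}S$ consists of those $\varphi\in S$ that are positive on $K\setminus\{0\}$. The symbol $\partial$ denotes relative boundary.

Put $\sigma_A(\varphi):=\inf\varphi(A)$, and let $A^\varphi$ be the set of minimizers of $\varphi$ on $A$. For compact $A$, separation gives

$$B\subseteq\operatorname{co}A+K\iff\sigma_B\ge\sigma_A\text{ on }S.\tag{2.1}$$

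Fix $\varphi_0\in\operatorname{ri}S$ and an orthonormal basis $v_1,\dots,v_d$ of $\ker\varphi_0$, which identifies this kernel with $\mathbb R^d$. Put $p(y):=y-\varphi_0(y)e$. There are $\kappa,\rho>0$ such that

$$y+\kappa|y|e\in K\quad(y\in Y),\qquad \varphi_0(k)\ge\rho|p(k)|\quad(k\in K).\tag{2.2}$$

The positive constants $c,c_1,c_2$ and $\eta_0\le1$ depend only on $K$ and $e$, and $c$ may change from line to line.

Let $X$ be a set and $Z$ a Hausdorff topological vector space with a closed convex pointed cone $C$. We assume that $F$ and $G$ have compact values, and that $T:Z\to Y$ is continuous and linear with $T(C)\subseteq K$. A *thickening* is a compact set $E\subseteq Z$ containing $0$. We compare three problems on $X$:

$$
\begin{aligned}
&(\mathrm{UP})_T&&\text{WMin } L(x,T),\\
&(\mathrm{UP})_{T,E}&&\text{WMin } L(x,T)+T(E),\\
&(\mathrm{RP})_T&&\text{WMin } \operatorname{co}L(x,T).
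\end{aligned}
$$

The second is the Lagrangian problem for the constraint map $G+E$. The third is the convexified problem.

Let $\varepsilon\ge0$. As in [15], $x_0$ is an $\varepsilon$-$l$-weak minimal solution for a map $H$ if $H(x)+\varepsilon e<^lH(x_0)$ implies $H(x_0)<^lH(x)+\varepsilon e$. We say *$\varepsilon$-solution* for short. For compact sets define

$$\Delta(A,B):=\max\{t\in\mathbb R:A+te\le^lB\}.$$

By compactness, $A+\varepsilon e<^lB$ holds exactly when $\Delta(A,B)>\varepsilon$. Applying $\varphi_0$ shows that the reverse relation then fails, and also that $\Delta(A,A)=0$. Hence $x_0$ is an $\varepsilon$-solution if and only if

$$\sup_{x\in X}\Delta(H(x),H(x_0))\le\varepsilon.$$

We denote this supremum by $\tau(x_0)$, $\tau_E(x_0)$ and $\tau_{\rm co}(x_0)$ for the three problems, respectively.

The first lemma is a form of Rådström's law.

**Lemma 2.1.** *For compact sets $A,B,D$,*
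$$\Delta(A,B)\le\Delta(A+D,B+D)\le\Delta(\operatorname{co}A,B)=\Delta(\operatorname{co}A,\operatorname{co}B).$$
*Consequently $\tau\le\tau_E\le\tau_{\rm co}$.*

*Proof.* Adding $D$ preserves inclusions, which gives the first inequality. The rest follows from (2.1), since $\sigma_{A+D}=\sigma_A+\sigma_D$ and $\sigma_{\operatorname{co}B}=\sigma_B$. □

**Definition 2.2.** Let $\eta\ge0$. A set $D$ is an *$\eta$-catalyst for $(A,B)$* if
$$B+D+\eta e\subseteq A+D+K.$$
When $B=\operatorname{co}A$ we call it an *$\eta$-catalyst for $A$*. A $0$-catalyst is called a *catalyst*.

This property is preserved when $D$ is translated or any set is added to it. For compact sets it means that $\Delta(A+D,B+D)\ge-\eta$. If $D$ is a compact $\eta$-catalyst for a compact set $A$, then for every compact $B$

$$\Delta(A+D,B+D)\ge\Delta(\operatorname{co}A,B)-\eta.\tag{2.3}$$

If $T$ is surjective, every compact $D\subseteq Y$ has a translate of the form $T(E)$, where $E$ is a thickening with $\#E=\#D$. Indeed, translate $D$ so that it contains $0$ and apply a linear right inverse of $T$. For upper bounds it therefore suffices to construct $D$.

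**Lemma 2.3.** *Let $Q\subseteq RU$ be compact and $\eta>0$. There is $D\subseteq Q$ with $\#D\le c(1+R/\eta)^d$ and $Q+\eta e\subseteq D+K$. If $Q$ is an $\eta'$-catalyst for $A$, then $D$ is an $(\eta+\eta')$-catalyst for $A$.*

*Proof.* Cover $p(Q)$ by at most $c(1+R/\eta)^d$ closed cubes of diameter $\eta/\kappa$, each meeting $p(Q)$. For each cube select a minimizer of $\varphi_0$ among the points of $Q$ that project into it. If $y\in Q$ and $y'$ is selected for a cube containing $p(y)$, then $y+\eta e-y'\in K$ by (2.2). Finally,
$$\operatorname{co}A+D+(\eta+\eta')e\subseteq A+Q+\eta e+K\subseteq A+D+K.\qquad\square$$

Our lower bounds use *test problems*, in which $Z=Y$, $C=K$, $T$ is the identity and $G\equiv\{0\}$. In a test problem $L(x,T)=F(x)$, and every point is feasible both before and after thickening.

**Lemma 2.4.** *Let $A_i,B_i$ be compact with $B_i\subseteq\operatorname{co}A_i$ for $1\le i\le n$. Let $\varepsilon\ge0$ and $\eta>0$. There is a test problem with $2n$ alternatives $x_i,x_i'$, whose values are translates of $B_i,A_i$ respectively, such that:*

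(i) *$\tau_{\rm co}(x_i)\ge\varepsilon+\eta$ for every $i$;*

(ii) *if a thickening $E$ is not an $\eta$-catalyst for $(A_i,B_i)$, then $\tau_E(x_i)\le\varepsilon$, with strict inequality when $\varepsilon>0$.*

*Proof.* Put $F(x_i)=B_i+(\varepsilon+\eta)e+i\Lambda v_1$ and $F(x_i')=A_i+i\Lambda v_1$. Then (i) holds. For large $\Lambda$, (2.2) shows that points taken from the convex hulls of values with different indices are incomparable. By Lemma 2.1, such pairs contribute negative numbers to the supremum defining $\tau_E$. Thus
$$\tau_E(x_i)=\max\{0,\ \varepsilon+\eta+\Delta(A_i+E,B_i+E)\},$$
which gives (ii). □

## 3. Cancellation of the constraint term

This section determines the largest effect that a given term $T(E)$ can have. Recall that $a\in D$ is a strong minimum of $D$ if $D\subseteq a+K$. For compact $D$ define

$$\delta(D):=\min\{t\ge0: D\subseteq a-te+K\text{ for some }a\in D\}.$$

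Then $\delta(D)=0$ exactly when $D$ has a strong minimum. The function $\delta$ is translation invariant, positively homogeneous and subadditive. It satisfies $\delta(\operatorname{co}D)\le\delta(D)\le\kappa\operatorname{diam}D$. Moreover, $\delta(D)\le t$ if and only if some translate $D'$ of $D$ satisfies

$$te\in D'\subseteq K.\tag{3.1}$$

**Theorem 3.1.** *We have $\tau_E\le\tau+\delta(T(E))$. For every $T$ and $E$ there is a problem with two alternatives in which $F(x_0)$ is a singleton, $\tau(x_0)=0$ and $\tau_E(x_0)=\delta(T(E))$.*

*Proof.* Put $D=T(E)$ and $\delta=\delta(D)$. Choose $a\in D$ with $\{a-\delta e\}\le^lD\le^l\{a\}$. Then $A+D+te\le^lB+D$ implies $A+(t-\delta)e\le^lB$, which proves the inequality.

Let $\chi(y):=\min\{t:te-y\in K\}$, a continuous function. We have
$$\delta=\min_{a\in D}\max_{a'\in D}\chi(a-a').$$
Hence the compact set $A=\{y\in D-D:\chi(y)\ge\delta\}$ satisfies $D\subseteq A+D$. Take $G\equiv\{0\}$, $F(x_0)=\{0\}$ and $F(x_1)=A-\delta e$. Then $\Delta(F(x_1),F(x_0))=\delta-\min_A\chi\le0$, while $\Delta(F(x_1)+D,F(x_0)+D)\ge\delta$. □

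**Corollary 3.2.** *The problems $(\mathrm{UP})_T$ and $(\mathrm{UP})_{T,E}$ have the same $\varepsilon$-solutions for all $X,F,G,\varepsilon$ if and only if $T(E)$ has a strong minimum. This holds for every $E$ if and only if $T(Z)\subseteq\mathbb Rk$ for some $k\in K$.*

*Proof.* The first assertion follows from Theorem 3.1 and Lemma 2.1. Every compact subset of $\mathbb Rk$ has a strong minimum. Conversely, taking $E=\{0,z\}$ gives $T(Z)\subseteq K\cup(-K)$. The unit sphere of $T(Z)$ is then the union of two disjoint closed sets exchanged by negation, so $\dim T(Z)\le1$. □

**Remark 3.3.** The multipliers constructed in [15, Theorem 3.2] have the form $\psi(\cdot)k$ with $k\in K$, so they are unaffected by thickening. The dual problem of [15], however, ranges over all positive operators. A pair $(x,T)$ is feasible for it exactly when $x$ is an $\varepsilon$-solution of $(\mathrm{UP})_T$. The results below therefore also describe how dual feasible pairs are lost.

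**Example 3.4.** Consider the test problem with $K=\mathbb R^2_+$, $e=(1,1)$ and
$$F(x_0)=\{(0,0)\},\qquad F(x_1)=\{(1,-3),(-3,1)\}.$$
Let $w=(2,-2)$ and $E=\{0,w\}$. Since $F(x_1)+e=\{\pm w\}$ and $E\subseteq\{\pm w\}+E$, we get $\tau(x_0)=0$ and $\tau_E(x_0)=\tau_{\rm co}(x_0)=1$. Thus $x_0$ is removed, although $F(x_0)$ has a strong minimum and the complementarity condition $T(E\cap(-C))=\{0\}$ holds.

## 4. Size of a catalyst

We now determine how far from having a strong minimum the term $T(E)$ must be. For comparison, Schneider's theorem [19] states that for compact $A\subseteq\mathbb R^m$ the least $\lambda\geq0$ making $A+\lambda\operatorname{co}A$ convex is at most $m$, with equality exactly for $m+1$ affinely independent points. Its sharpness statement concerns only summands homothetic to $\operatorname{co}A$. In part (ii) below the summand is arbitrary.

**Theorem 4.1.** *Let $n\ge1$ and $\varepsilon\ge0$.*

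(i) *Suppose that $T$ is surjective and that none of $x_1,\dots,x_n$ is an $\varepsilon$-solution of $(\mathrm{RP})_T$. Then there is a thickening $E$ with*
$$\delta(T(E))\le n(m-1)\sup_{x\in X}\delta(L(x,T))$$
*such that none of them is an $\varepsilon$-solution of $(\mathrm{UP})_{T,E}$.*

(ii) *The constant is exact for every $K$ and $e$. For $0\le\theta<n(m-1)$ there are a test problem with $\delta(F(x))\le1$ for all $x$, and points $x_1,\dots,x_n$ as in* (i), *such that at least one $x_i$ is an $\varepsilon$-solution of $(\mathrm{UP})_{T,E}$ whenever $\delta(E)\le\theta$.*

By (i) and Lemma 2.1, when $T$ is surjective the solutions that survive every thickening are exactly those of $(\mathrm{RP})_T$.

The upper bound uses the Carathéodory argument behind Schneider's theorem. The cone saves one dimension.

**Lemma 4.2.** *For compact $A$, the set $d\operatorname{co}A$ is a catalyst for $A$.*

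*Proof.* We must show that $my\in A+d\operatorname{co}A+K$ for each $y\in\operatorname{co}A$. Let $t\ge0$ be maximal with $y-te\in\operatorname{co}A+K$. Write $y-te=y'+k$ with $y'\in\operatorname{co}A$ and $k\in K$. Some $\varphi\in S$ supports $\operatorname{co}A+K$ at $y-te$, so $y'\in\operatorname{co}A^\varphi$.

Since $A^\varphi$ lies in a hyperplane, $y'$ is a convex combination of at most $m$ points of $A$. One weight is at least $1/m$. Hence $my'\in A+d\operatorname{co}A$, and $my\in my'+K$. □

The lower bound starts with a simplex.

**Lemma 4.3.** *Let $a_1,\dots,a_m$ be affinely independent, with convex hull $\Sigma$, and let $\lambda>0$. If a nonempty set $D'\subseteq\lambda\Sigma$ satisfies $\Sigma+D'\subseteq\{a_1,\dots,a_m\}+D'$, then $\lambda\ge m-1$.*

*Proof.* Each $y\in D'$ has a unique expression $\sum y_ia_i$ with $\sum y_i=\lambda$, and in it all $y_i\ge0$. Choose $y\in D'$ minimizing the nonnegative integer $\sum\lfloor y_i\rfloor$. If $\lambda<m-1$, then
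$$\sum_i(1+\lfloor y_i\rfloor-y_i)\ge m-\lambda>1.$$
So there are $\beta_i\ge0$ with sum $1$ such that $\lfloor y_i+\beta_i\rfloor=\lfloor y_i\rfloor$ for all $i$. By hypothesis $y+\sum\beta_ia_i-a_j\in D'$ for some $j$. This point has a smaller sum of integer parts, a contradiction. □

A finite set is in *general position* if all its subsets with at most $m+1$ points are affinely independent. Every catalyst for such a set obeys a minimum principle.

**Theorem 4.4.** *Let $A$ be finite and in general position. Let $D$ be a closed catalyst for $A$ contained in a translate of $K$. Then, for every $d$-dimensional compact convex set $S'\subseteq\operatorname{ri}S$,*
$$\min_{S'}\,(\sigma_D-d\,\sigma_A)=\min_{\partial S'}\,(\sigma_D-d\,\sigma_A).$$

*Proof.* The function $\sigma_D$ is finite and concave on $S$, hence continuous on $S'$. It suffices to prove the assertion for $w=\sigma_D-\lambda\sigma_A$ with $0<\lambda<d$, and then let $\lambda\uparrow d$. Suppose that no minimizer of $w$ on $S'$ lies in $\partial S'$. Let $\varphi$ be a minimizer of largest Euclidean norm.

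We claim that $A^\varphi$ has exactly $m$ points. General position allows at most $m$. If there were fewer, some functional $\psi\ne0$ would vanish at $e$ and be constant on $A^\varphi$. For small $|t|$ we would have $\varphi+t\psi\in S'$, and $\sigma_A(\varphi+t\psi)$ would be affine in $t$. Then $w$ would be concave on this segment with an interior minimum, hence constant on it. This contradicts the choice of $\varphi$.

Translate $D$ along $e$ so that $w(\varphi)=0$. The set $D^\varphi$ is nonempty, because $D$ is closed and $\varphi$ has bounded sublevel sets on translates of $K$. Let $y\in D^\varphi$, so that $\varphi(y)=\lambda\sigma_A(\varphi)$. If $\psi(e)=0$ and $t>0$ is small, then $w(\varphi+t\psi)\ge0$ gives
$$(\varphi+t\psi)(y)\ge\lambda\sigma_A(\varphi+t\psi)=\lambda\sigma_A(\varphi)+t\lambda\min_{A^\varphi}\psi.$$
Thus $\psi(y)\ge\lambda\min_{A^\varphi}\psi$. This inequality is unchanged when a multiple of $\varphi$ is added to $\psi$, so it holds for every functional. Therefore $D^\varphi\subseteq\lambda\operatorname{co}A^\varphi$.

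Now let $b\in\operatorname{co}A^\varphi$ and $y\in D^\varphi$. Write $b+y=a+y'+k$ with $a\in A$, $y'\in D$ and $k\in K$. Applying $\varphi$ forces $a\in A^\varphi$, $y'\in D^\varphi$ and $k=0$. Lemma 4.3 gives $\lambda\ge d$, a contradiction. □

*Proof of Theorem 4.1.* (i) For each $i$ choose a value $A_i$ of $L(\cdot,T)$ with $\Delta(\operatorname{co}A_i,L(x_i,T))>\varepsilon$. By Lemma 4.2, $D=d\sum_i\operatorname{co}A_i$ is a catalyst for every $A_i$. It satisfies $\delta(D)\le d\sum_i\delta(A_i)$, and (2.3) completes the proof.

(ii) Choose $\alpha\in(0,1)$ with $nd(1-3\alpha)>\theta$. Let $K_1=\{k\in K:\varphi_0(k)=1\}$, a compact set containing $e$, and put $g=\sigma_{K_1}$. The function $g$ is continuous and concave, vanishes on $\partial S$ and equals $1$ at $\varphi_0$. Define
$$S_i=\{\varphi\in S:g(\varphi)\ge\alpha^i\},\qquad 0\le i\le n.$$
These sets increase with $i$ and contain $\varphi_0$. For $i\ge1$ they are admissible in Theorem 4.4, and $g=\alpha^i$ on $\partial S_i$.

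For $1\le i\le n$ put $Q_i=\{e\}\cup\alpha^{1-i}K_1$. Then $\sigma_{Q_i}=\min\{1,\alpha^{1-i}g\}$ equals $1$ on $S_{i-1}$ and $\alpha$ on $\partial S_i$. Take a fine finite net of $Q_i$ containing $e$, and perturb its other points slightly into $\operatorname{int}K$. This gives a set $A_i$ in general position with $e\in A_i\subseteq K$ and

$$\sigma_{A_i}\ge1-\alpha\ \text{ on }S_{i-1},\qquad\sigma_{A_i}\le2\alpha\ \text{ on }\partial S_i.\tag{4.1}$$

In particular, $\delta(\operatorname{co}A_i)\le\delta(A_i)\le1$.

Let $W\subseteq K$ be a closed catalyst for all the $A_i$, and put $\mu_i=\min_{S_i}\sigma_W$. Theorem 4.4 and (4.1) give
$$\mu_{i-1}\ge d(1-\alpha)+\mu_i-2d\alpha.$$
As $\mu_n\ge0$, it follows that

$$\sigma_W(\varphi_0)\ge\mu_0\ge nd(1-3\alpha)>\theta.\tag{4.2}$$

We claim that for some $\eta>0$ no compact $D$ with $\delta(D)\le\theta$ is an $\eta$-catalyst for all the $A_i$. Otherwise, by (3.1), there are common $(1/j)$-catalysts $D_j$ with $\theta e\in D_j\subseteq K$. Every sequence of subsets of $\mathbb R^m$ with a common point has a subsequence converging in the Painlevé–Kuratowski sense [18, Theorem 4.18]. We may thus assume that $D_j+K$ converges to a closed set $W$ with $\theta e\in W\subseteq K$.

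Let $y\in W$ and $b\in\operatorname{co}A_i$. Choose $y_j\in D_j+K$ with $y_j\to y$. Since $A_i$ is finite, some $a\in A_i$ satisfies $y_j+b+e/j-a\in D_j+K$ for infinitely many $j$. Hence $y+b-a\in W$, and $W$ is a common catalyst. As $\theta e\in W$, this contradicts (4.2) and proves the claim.

Lemma 2.4 with $B_i=\operatorname{co}A_i$ now gives the required problem. □

The minimum principle also identifies the extremal catalyst of an individual set.

**Corollary 4.5.** *Let $K=\mathbb R^m_+$. Let $A\subseteq K$ be finite, in general position, and meet every coordinate axis. Then $(m-1)\operatorname{co}A$ is a least element for $\le^l$ among the closed catalysts for $A$ contained in $K$.*

*Proof.* It is such a catalyst by Lemma 4.2. Let $D$ be another. We have $\sigma_D\ge0$ on $S$, while $\sigma_A$ is continuous and vanishes on $\partial S$. Apply Theorem 4.4 to $S'=(1-\alpha)S+\alpha\varphi_0$ and let $\alpha\downarrow0$. Each $y\in D$ then satisfies $\varphi(y)\ge d\sigma_A(\varphi)$ on $\operatorname{ri}S$, and by continuity on $S$. Now use (2.1). □

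**Remark 4.6.** There is a version without a cone. Let $A\subseteq\mathbb R^m$ be finite and in general position, with at least $m+1$ points. Suppose that $D$ is compact, $A+D$ is convex and $D\subseteq\lambda\operatorname{co}A$ with $\lambda>0$. Then $\operatorname{co}A+D\subseteq A+D$. Translate $D$ inside $\lambda\operatorname{co}A$ until it meets a facet $\lambda\Sigma$. As in the last step of the proof of Theorem 4.4, Lemma 4.3 applies to $D\cap\lambda\Sigma$, so $\lambda\ge m-1$. For every such $A$, no change in the shape of the summand improves Schneider's factor $m$ by more than one.

**Remark 4.7.** Corollary 4.5 has a formal analogue in commutative algebra. The coefficient ideal of Aberbach and Huneke [1] is the largest ideal $\mathfrak a$ with $I\mathfrak a=J\mathfrak a$, where $J$ is a reduction of $I$. Under hypotheses on the Rees algebra, Hyry [12] identifies it with the adjoint of $I^{m-1}$ in dimension $m$. These results are not used here.

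## 5. Finite catalysts for one solution

We next ask how many points $E$ must have. The answer depends on the number of minimal points of the value at the solution. A compact set $B$ satisfies $B\subseteq\operatorname{Min}B+K$, so having one minimal point is the same as having a strong minimum.

We call a problem *normalized* if each $L(x,T)$ lies in a Euclidean ball of radius one.

**Theorem 5.1.** *There are $c_1,c_2,\eta_0>0$ with the following property. Let $\varepsilon\ge0$, $0<\eta\le\eta_0$, $r\in\{1,2,\dots,\infty\}$ and $s=\min\{r,m-1\}$.*

(i) *Suppose that the problem is normalized, $T$ is surjective, $L(x_0,T)$ has at most $r$ minimal points and $\tau_{\rm co}(x_0)\ge\varepsilon+\eta$. Then there is a thickening $E$ with $\#E\le c_2\eta^{-s}$ such that $x_0$ is not an $\varepsilon$-solution of $(\mathrm{UP})_{T,E}$.*

(ii) *There is a test problem with two alternatives and finite values, satisfying these hypotheses, in which $x_0$ is an $\varepsilon$-solution of $(\mathrm{UP})_{T,E}$ whenever $\#E<c_1\eta^{-s}$.*

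*Proof.* (i) Put $B=L(x_0,T)$. Choose a value $A$ of $L(\cdot,T)$ with $t:=\Delta(\operatorname{co}A,B)>\varepsilon+\eta/2$. After a common translation, $A\subseteq U$. It suffices to find $D$ of the stated cardinality with $\Delta(A+D,B+D)\ge t-\eta/2$. If $r\ge d$, this follows from Lemmas 4.2 and 2.3 and from (2.3).

Let $r<d$. There are $b_1,\dots,b_r\in\operatorname{co}A$ with $B\subseteq\{b_1,\dots,b_r\}+te+K$. Put $q=\lceil2\kappa(m+1)/\eta\rceil$. Write $b_j$ as a convex combination of $m+1$ points of $A$, and round the weights to multiples of $1/q$, keeping their sum. We obtain $a_1,\dots,a_q\in A$ whose mean $b_j'$ satisfies
$$|b_j-b_j'|\le(m+1)/q\le\eta/(2\kappa).$$

The points $y_l=lb_j'-(a_1+\dots+a_l)$ satisfy $y_q=y_0=0$ and $y_l+b_j'=a_{l+1}+y_{l+1}$. By (2.2), $D_j=\{y_0,\dots,y_{q-1}\}$ is an $(\eta/2)$-catalyst for $(A,\{b_j\})$. Therefore $D=D_1+\dots+D_r$ is an $(\eta/2)$-catalyst for $(A,\{b_1,\dots,b_r\})$. It has at most $q^r$ points, as required.

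(ii) Put $h=2d^{3/2}\eta/\rho$, and take $\eta_0$ so small that $h\le1$. Let
$$A=\{0,v_1,\dots,v_s\},\qquad B=\{hv_1,\dots,hv_s\}\subseteq\operatorname{co}A.$$
By Lemma 2.4 it suffices to show that every finite $\eta$-catalyst $D$ for $(A,B)$ has at least $\frac12(2sh)^{-s}$ points. We project $D$ to a torus and find many of its points near every translate of the diagonal circle.

Let $\pi(y)\in\mathbb R^s$ consist of the first $s$ coordinates of $p(y)$. Then $\pi(A)\subseteq\mathbb Z^s$, and $\|\pi(k)\|_1\le\sqrt d\,\varphi_0(k)/\rho$ for $k\in K$. For $\xi\in\mathbb R^s$ define
$$\Psi(\xi)=\min_{\zeta\in\xi+\mathbb Z^s}\ \sum_{i=1}^s\big(\max_l\zeta_l-\zeta_i\big).$$
The minimum is attained, since the sum is invariant along $(1,\dots,1)$ and coercive modulo this direction. The function $\Psi$ is $\mathbb Z^s$-periodic and $s$-Lipschitz for $\|\cdot\|_1$.

Given $\xi$, choose a minimizing $\zeta$ and let $j(\xi)$ index a smallest coordinate of $\zeta$. Raising this coordinate by $h$ increases the sum by at most $(s-1)h$. If $\Psi(\xi)\ge sh$, it leaves the largest coordinate unchanged and lowers the sum by $h$. Hence

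$$\Psi\big(\xi+h\pi(v_{j(\xi)})\big)\le\Psi(\xi)-h+sh\,\mathbf 1_{\{\Psi(\xi)<sh\}}.\tag{5.1}$$

Fix $z\in[0,1)^s$. For each $y\in D$ put $j=j(\pi(y)-z)$, and choose $y'\in D$, $a\in A$ and $k\in K$ with

$$y+hv_j+\eta e=a+y'+k.\tag{5.2}$$

The map $y\mapsto y'$ has a cycle, consisting of $N$ distinct points. All sums below run over this cycle. Applying $\varphi_0$ to (5.2) and summing gives $\sum\varphi_0(k)=N\eta$. Thus

$$\sum\|\pi(k)\|_1\le\frac{\sqrt d\,N\eta}{\rho}\le\frac{Nh}{2s}.\tag{5.3}$$

Next apply $\pi$ to (5.2), sum over the cycle and add the coordinates. By (5.3), the number of steps with $a\ne0$ lies between $Nh/2$ and $3Nh/2$. It is therefore a positive integer, and $N\ge1/(2h)$.

Let $N_0$ count the points of the cycle with $\Psi(\pi(y)-z)<sh$. The increments of $\Psi(\pi(\cdot)-z)$ around the cycle sum to zero. From (5.1)–(5.3) we obtain
$$0\le-Nh+shN_0+Nh/2,$$
so $N_0\ge N/(2s)\ge1/(4sh)$.

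Thus, for every $z$, at least $1/(4sh)$ points $y\in D$ satisfy $\Psi(\pi(y)-z)<sh$. If $\Psi(\xi)<sh$, each $\xi_i-\xi_1$ is within $sh$ of an integer. For fixed $y$ the inequality therefore holds on a set of $z$ of measure at most $(2sh)^{s-1}$. Integrating over $z$ gives
$$\#D\cdot(2sh)^{s-1}\ge\frac1{4sh}.\qquad\square$$

**Remark 5.2.** If $L(x_0,T)$ has a strong minimum, the order is $1/\eta$ in every dimension. Each further minimal point costs another factor $1/\eta$, until the exponent reaches $m-1$.

## 6. Approximate convexification of the Lagrangian

Finally, we seek one thickening that works at all points and all tolerances. We say that $E$ *convexifies the problem within $\eta$* if $\tau_E\ge\tau_{\rm co}-\eta$ on $X$. Equivalently, for every $\varepsilon\geq 0$, each $\varepsilon$-solution of $(\mathrm{UP})_{T,E}$ is an $(\varepsilon+\eta)$-solution of $(\mathrm{RP})_T$. Below, $n=\infty$ places no restriction on $X$.

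**Theorem 6.1.** *There are $c_1,c_2,\eta_0>0$ with the following property. Let $2(m-1)\le n\le\infty$, $0<\eta\le\eta_0$ and $R=\min\{n,1/\eta\}$.*

(i) *Every normalized problem with $\#X\le n$ and surjective $T$ is convexified within $\eta$ by a thickening $E$ with*
$$\delta(T(E))\le c_2R,\qquad\#E\le c_2(R/\eta)^{m-1}.$$

(ii) *There is a normalized test problem with $\#X\le n$ for which every thickening that convexifies within $\eta$ satisfies*
$$\delta(E)\ge c_1R,\qquad\#E\ge c_1(R/\eta)^{m-1}.$$

*Proof.* (i) Let $A_x\subseteq U$ be a translate of $L(x,T)$. These two sets have the same $\eta$-catalysts. By Lemma 2.3, (2.3) and the bound $\delta(D)\le\kappa\operatorname{diam}D$, it suffices to find a compact $Q\subseteq cRU$ that is an $(\eta/2)$-catalyst for every $A_x$.

If $n\le1/\eta$, take $Q=d\sum_x\operatorname{co}A_x$ and use Lemma 4.2.

Otherwise take $Q=R'U$ with $R'=4\kappa/\eta$, and use the step from Blackwell's approachability argument [4]. Given $y\in Q$ and $b\in\operatorname{co}A_x$, choose $a\in A_x$ with $\langle y,b-a\rangle\le0$. Then
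$$|y+b-a|\le\sqrt{R'^2+4}\le R'+\eta/(2\kappa).$$
By (2.2), $y+b+(\eta/2)e\in a+Q+K$.

(ii) Put
$$\gamma=\frac1{2+2\rho|e|},\qquad\beta=\frac{8\cdot4^d}{\gamma},\qquad q=\Big\lfloor\min\Big\{\frac n{2d},\frac{\rho}{4\sqrt d\,\beta\eta}\Big\}\Big\rfloor.$$
For small $\eta_0$ we have $q\ge1$ and $q\ge cR$. Let $I=\{2\beta\eta l:l=1,\dots,q\}$, a subset of $[0,\rho/(2\sqrt d)]$. Define
$$w_{j,t}=\gamma v_j+(\gamma t+4^j\eta)e,\qquad1\le j\le d,\ t\in I.$$
These vectors lie in $U$ when $\eta_0$ is small.

Apply Lemma 2.4, with $\varepsilon=1$, to the $dq$ sets $\{0,w_{j,t}\}$ and their convex hulls. The resulting problem is normalized and has $2dq\le n$ alternatives. Suppose that $E$ convexifies it within $\eta$. Then $E$, and hence $W:=E+K$, is an $\eta$-catalyst for every $\{0,w_{j,t}\}$. We show that the boundary of $W$ has $q^d$ disjoint, almost flat pieces.

For $u\in I^d$ put $\varphi_u=\varphi_0-\langle u,p(\cdot)\rangle$. Since $|u|\le\rho/2$,

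$$\varphi_u(e)=1,\qquad\varphi_u(w_{j,u_j})=4^j\eta,\qquad\varphi_u(k)\ge\tfrac\rho2|p(k)|\quad(k\in K).\tag{6.1}$$

Let $\mu_u=\min_E\varphi_u=\min_W\varphi_u$, attained at $y_u\in E$. Given $t_1,\dots,t_d\in[0,1/2]$, define
$$y^0=y_u,\qquad y^j=y^{j-1}+t_jw_{j,u_j}+\eta e.$$
We claim that $y^j\in W$ and $\varphi_u(y^j)\le\mu_u+(4^j-1)\eta$. This holds for $j=0$. If it holds for $j-1$, then
$$\varphi_u(y^j)\le\mu_u+\tfrac34\,4^j\eta\le\mu_u+(4^j-1)\eta.$$
The catalyst property puts $y^j$ or $y^j-w_{j,u_j}$ in $W$. The second point has $\varphi_u$-value below $\mu_u$, so $y^j\in W$. This proves the claim.

Consequently, for each $\xi\in\Gamma_u:=p(y_u)+[0,\gamma/2]^d$ there is $y\in W$ with

$$p(y)=\xi,\qquad\varphi_u(y)\le\mu_u+4^d\eta.\tag{6.2}$$

Put $f(\xi)=\inf\{\varphi_0(y):y\in W,\ p(y)=\xi\}$. Then

$$0\le f(\xi)-\langle u,\xi\rangle-\mu_u\le4^d\eta\qquad(\xi\in\Gamma_u).\tag{6.3}$$

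The smaller cubes $\Gamma_u'=p(y_u)+[0,\gamma/4]^d$ are pairwise disjoint. Indeed, if $\xi\in\Gamma_u'\cap\Gamma_{u'}'$, then $\xi$ and $\xi+(\gamma/4)v_j$ lie in $\Gamma_u\cap\Gamma_{u'}$ for every $j$. By (6.3), $(\gamma/4)|u_j-u_j'|\le2\cdot4^d\eta$. This says that $|u_j-u_j'|\le\beta\eta$, and so $u=u'$. The union $\Omega$ of the cubes $\Gamma'_u$ therefore has $d$-dimensional volume $(q\gamma/4)^d$.

Write the point in (6.2) as $y=y'+k$ with $y'\in E$ and $k\in K$. Then $\varphi_u(k)\le4^d\eta$, so $|p(k)|\le2\cdot4^d\eta/\rho$ by (6.1). Balls of this radius around the points of $p(E)$ thus cover $\Omega$. Comparing volumes gives $\#E\ge c(q/\eta)^d$.

For the size bound, translate $E$ as in (3.1), so that $\delta(E)e\in E\subseteq K$. This preserves the catalyst property. Now $\mu_u\le\delta(E)$ and $W\subseteq K$. By (6.1) and (6.2), every $\xi\in\Omega$ satisfies
$$\tfrac\rho2|\xi|\le\delta(E)+4^d\eta.$$
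Comparing volumes again gives $\delta(E)+4^d\eta\ge cq$. Since $q\ge1$, the result follows for small $\eta_0$. □

**Remark 6.2.** When $n=\infty$, the set constructed in (i) does not depend on $F$ or $G$. Thus, for a given surjective $T$, one thickening with $O(\eta^{-2(m-1)})$ points convexifies every normalized problem within $\eta$, and this order cannot be lowered.

## 7. Conclusions

A constant term in a set-valued Lagrangian is harmless for all objectives exactly when it has a strong minimum. Other terms can move the solution set towards that of the convexified problem. For compact values in finite dimensions and surjective multipliers, we found the exact worst-case size of the term needed, and the sharp worst-case orders of its cardinality for normalized problems.

The constants in Theorems 5.1 and 6.1 depend on the ordering cone, and we have not determined their growth with $m$. It also remains to describe the extremal catalysts of sets that are not in general position.
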